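# Hyperbolicity cones with irreducible groups of automorphisms: sums of squares and partial transposes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the hyperbolic polynomials and hyperbolicity cones that are invariant under an irreducible representation of a split real semisimple group. Up to sign, each representation carries at most one nontrivial such cone. It is dual to a cone of sums of squares on a flag variety, and the invariant hyperbolic polynomials are the powers of a single determinant, up to scalars. In particular, every hyperbolic invariant of forms is a multiple of a power of the catalecticant. We also classify the hyperbolic polynomials on multipartite Hermitian matrices that are invariant under invertible local operations: they are products of determinants of partial transposes. All these cones are therefore spectrahedral. In the split case we determine which of them are rank-one generated.

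## 1. Introduction

We are interested in how far the automorphisms of a hyperbolicity cone determine the cone. Ito and Lourenço [IL] asked how large the automorphism group can be and what it reveals about the structure of the cone. They had in mind the classification of symmetric cones and the theorem that homogeneous cones are spectrahedral [Ch]. They proved that derivative relaxations of rank-one generated (ROG) cones keep only those automorphisms that fix the direction of differentiation. Ranks on homogeneous cones were then studied in [GIL].

The question has gained weight, since recent preprints show that a hyperbolicity cone need not be spectrahedral [O1], or even a spectrahedral shadow [O2]. The main positive result, due to Kummer and Netzer [KN], concerns strictly hyperbolic polynomials. The polynomials considered here are highly singular once their degree exceeds two.

We replace transitivity on the interior by a condition that allows far smaller groups: the group acts *irreducibly* on the ambient space. A fixed group such as $\mathrm{SL}_2(\mathbb R)$ does so in arbitrarily high dimension. Convex cones with such groups were studied by Vinberg [Vi] and Benoist [Be]. They include the cones of nonnegative forms, of sums of squares, of moments and of separable states. Convexity alone leaves many invariant cones in one representation. We show that hyperbolicity removes almost all of them.

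We prove the following.

- **Split groups (Theorem 3.11).** Let a connected split real semisimple group act irreducibly and nontrivially on $V$. A nonconstant invariant hyperbolic polynomial exists if and only if the highest weight of $V$ is twice the highest weight of a representation $W$. In that case $V\subseteq \mathrm{Sym}^2W$, the polynomial is $c\,(\det|_V)^r$, and its cone is $\pm\{x\in V\mid x\succeq0\}$.
- **Hermitian tensor products (Theorem 3.14).** A hyperbolic polynomial on the Hermitian operators of $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_m}$ that is invariant under $\prod_i\mathrm{SL}_{n_i}(\mathbb C)$ is a constant times a product of determinants of partial transposes.
- **Consequences (Section 4).** The dual of the sums of squares is the only coordinate-free hyperbolicity cone that relaxes the moment cone. No hyperbolicity cone invariant under local operations detects more entanglement than the partial transposes do. The ROG cones in the split case correspond to varieties of minimal degree.

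Nothing is assumed about degrees, ranks or determinantal representations. Compact groups behave quite differently: already $\mathrm O(n)$ has a hyperbolic invariant on symmetric matrices for every symmetric hyperbolic polynomial [BGLS], and Bettiol, Kummer and Mendes [BKM] extend this correspondence of cones to polar representations. We do not treat all irreducible groups; see Section 5.

As in [IL], the main tool is the hyperbolic rank. We pair it with a dual notion, the *index* of a linear functional. Symmetry makes the index of an extremal functional at least as large as the rank of an extremal vector. An exchange principle then produces new supporting functionals from old ones, until the determinant is forced to divide the polynomial.

Section 2 recalls what we need about hyperbolic polynomials. Section 3 develops the index and proves the two classifications. Section 4 contains applications, and Section 5 lists open questions.

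## 2. Preliminaries

Let $V$ be a finite-dimensional real vector space. We write $K^*\subseteq V^*$ for the dual of a cone $K$, and $z^\perp\subseteq V^*$ for the annihilator of $z\in V$.

### 2.1 Hyperbolicity cones

A real homogeneous polynomial $p$ of degree $d$ is *hyperbolic along $e$* if $p(e)\neq0$ and $t\mapsto p(te-x)$ has only real roots for every $x$. These roots are the *eigenvalues* of $x$. The *hyperbolicity cone* $K=\Lambda_+(p,e)$ consists of the points with nonnegative eigenvalues. We allow $d=0$, which happens exactly when $K=V$.

The following facts are standard [Ga, Re]. The cone $K$ is closed and convex, and $p$ vanishes on its boundary. The polynomial $p$ is hyperbolic along every interior point, with the same cone. The lineality space $K\cap -K$ consists of the points with no nonzero eigenvalue, and $p$ is invariant under translation by it. Real factors of $p$ are hyperbolic along $e$.

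**Theorem 2.1** (Helton and Vinnikov [HV]; Lewis, Parrilo and Ramana [LPR]). *For all $z,x\in V$ there are real symmetric $d\times d$ matrices $A,B$ with*
$$p(sz+tx+\tau e)=p(e)\det(sA+tB+\tau I).$$

**Inertia.** Let $\operatorname{pos}(x)$ and $\operatorname{neg}(x)$ count the positive and negative eigenvalues of $x$, and put $\operatorname{rank}=\operatorname{pos}+\operatorname{neg}$. A subscript indicates the polynomial when needed. These three functions are lower semicontinuous. By Theorem 2.1,
$$\operatorname{pos}(x+z)\le \operatorname{pos}(x)+\operatorname{pos}(z).\tag{2.1}$$
Theorem 2.1 also shows that adding an element of $K$ does not decrease the ordered eigenvalues. Hence they are Lipschitz functions of $x$.

**Localization.** This construction goes back to Atiyah, Bott and Gårding [ABG]; see also [SC] for its relation to tangent cones.

**Lemma 2.2.** *Let $z\in V$ and $m=d-\operatorname{rank}z$. Then*
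$$p(z+\varepsilon x)=\varepsilon^mp_z(x)+O(\varepsilon^{m+1}),$$
*where $p_z$ has degree $m$ and is hyperbolic along $e$. Its cone $K_z$ has the following properties.*

1. *The point $z$ lies in the lineality space of $K_z$. Also $\operatorname{pos}_{p_z}\le\operatorname{pos}_p$ and $\operatorname{neg}_{p_z}\le\operatorname{neg}_p$, so $K\subseteq K_z$.*
2. *As $\varepsilon\downarrow0$, $d-m$ eigenvalues of $z+\varepsilon x$ tend to the nonzero eigenvalues of $z$. The others are $\varepsilon(\lambda_i+o(1))$, where the $\lambda_i$ are the eigenvalues of $x$ for $p_z$.*
3. *If $z\in K$, then $K_z^*=K^*\cap z^\perp$.*
4. *If $x\in K$ and $\tau\mapsto p(z+\tau x)$ is not identically zero, then $x\in\operatorname{int}K_z$.*

*Proof.* Take $A,B$ from Theorem 2.1. Let $B_0$ be the compression of $B$ to $\ker A$, and let $\kappa$ be the product of the nonzero eigenvalues of $z$. Then
$$\det(A+\varepsilon(B-\tau I))=\varepsilon^m\kappa\det(B_0-\tau I)+O(\varepsilon^{m+1}).$$
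So $p_z$ is hyperbolic, and the eigenvalues of $x$ for $p_z$ are those of $B_0$. This gives (1) and (2).

If $A\succeq0$, then $B_0\succ0$ if and only if $B+sA\succ0$ for some $s$. Thus $\operatorname{int}K_z=\operatorname{int}K+\mathbb Rz$, which gives (3). Finally, if $B\succeq0$ and $B_0$ is singular, then $A$ and $B$ have a common kernel vector. This gives (4). ∎

**Automorphisms.** By Lemma 2.2, $d-\operatorname{rank}z$ is the order of vanishing of $p$ at $z$. So the rank does not depend on $e\in\operatorname{int}K$, and by continuity neither do $\operatorname{pos}$ and $\operatorname{neg}$. Consequently, a connected group that preserves $p$ up to scalars preserves $K$, $\operatorname{pos}$ and $\operatorname{neg}$.

Conversely, automorphisms of $K$ preserve a defining polynomial of minimal degree up to scalars [IL, Proposition 2.6]. A connected semisimple group has no nontrivial characters. Hence every hyperbolicity cone that it preserves is defined by an invariant polynomial.

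## 3. Rank, index and irreducible groups of automorphisms

Throughout this section, $p$ is hyperbolic along $e$, of degree $d$ and with cone $K$.

### 3.1 The index of a linear functional

**Definition 3.1.** The *index* of $\ell\in V^*$ is
$$\operatorname{ind}(\ell)=\min\{\operatorname{pos}(x)\mid \ell(x)>0\},\qquad \operatorname{ind}(0)=\infty.$$

Thus $\operatorname{ind}(\ell)\ge1$ means exactly that $\ell\in K^*$. For every $r$, the set $\{\ell\mid\operatorname{ind}(\ell)\ge r\}$ is closed.

**Lemma 3.2.** *Let $z\in K$ and $0\ne\ell\in z^\perp$. Then $\operatorname{ind}_{p_z}(\ell)=\operatorname{ind}_p(\ell)$. If $K^*\cap z^\perp=\mathbb R_+\ell$, this number is $d-\operatorname{rank}z$.*

*Proof.* Lemma 2.2(1) gives "$\le$". For the reverse inequality, let $\ell(x)>0$ and choose $\delta>0$ with $\ell(x-\delta e)>0$. For every $s$, the point $x-\delta e-sz$ has at least $\operatorname{ind}_p(\ell)$ positive eigenvalues. Let $s\to\infty$. By Lemma 2.2(2), at least $\operatorname{ind}_p(\ell)$ eigenvalues of $x$ for $p_z$ are $\ge\delta$.

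Under the last hypothesis, $K_z$ is the half-space $\ell\ge0$. So $\ell(x)>0$ implies that all eigenvalues of $x$ for $p_z$ are positive. ∎

**Proposition 3.3** (Exchange principle). *Let $\ell_0,\ell_1$ be linearly independent, with $\operatorname{ind}(\ell_0)\ge r\ge1$ and $\operatorname{ind}(\ell_1)\ge a\ge1$. Let $v\in K$ have rank at most $r$. Then the cone*
$$N=\{\ell\in K^*\mid \ell(v)=0\ \text{ and }\ C(\ell_0+\ell_1)-\ell\in K^*\text{ for some }C>0\}$$
*is nonzero. If $N$ is a ray $\mathbb R_+\ell$, then $\operatorname{ind}(\ell)\ge a$.*

*Proof.* Suppose $\ell_0+\ell_1$ is not in the relative interior of $K^*$. Then some $z\in K$ annihilates $\ell_0$ and $\ell_1$ but not all of $K^*$. Replace $p$ by $p_z$ and repeat.

After finitely many steps we obtain a hyperbolic polynomial $h$ whose dual cone is the smallest face of $K^*$ containing $\ell_0+\ell_1$. The indices of the functionals in this face have not changed, and the rank of $v$ has not increased.

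Choose $x$ with $\ell_0(x)>0>\ell_1(x)$. Then
$$\deg h\ge\operatorname{pos}_h(x)+\operatorname{neg}_h(x)\ge r+a.$$
Hence $h_v$ has degree at least $a$. Its dual cone is $N$, so $N\ne\{0\}$. The last assertion follows from Lemma 3.2. ∎

The next lemma passes from first to second derivatives along a curve.

**Lemma 3.4.** *Let $c(\theta)=x_0+\theta x_1+\theta^2x_2+\cdots$ be a polynomial curve in $K$. If $\operatorname{rank}x_0\le r$ and $\operatorname{rank}x_1\ge2r$, then $x_2$ has rank at least $r$ for $p_{x_0}$.*

*Proof.* Let $\sigma_j(x)$ be the $j$-th elementary symmetric function of the eigenvalues of $x$. Positive semidefinite matrices satisfy $|\det(A-B)|\le\det(A+B)$. Summing over principal submatrices and using Theorem 2.1, we get
$$|\sigma_j(c(\theta)-c(-\theta))|\le\sigma_j(c(\theta)+c(-\theta)).$$
Take $j=\operatorname{rank}x_1$, put $s=\operatorname{rank}x_0$, and let $\theta\downarrow0$. The left side has exact order $\theta^j$. By Lemma 2.2(2), the right side is
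$$\theta^{2(j-s)}\big(\kappa\,\sigma'_{j-s}(x_2)+o(1)\big),$$
where $\kappa>0$ and $\sigma'$ refers to $p_{x_0}$. Since $2(j-s)\ge j$, we must have $\sigma'_{j-s}(x_2)\ne0$. Finally, $j-s\ge r$. ∎

Symmetry supplies the first functional of large index.

**Lemma 3.5.** *Let a connected group $G$ act irreducibly on $V$ and preserve $p$, with $d\ge1$. Suppose that $\ell(v)=1$ and that the projection $x\mapsto\ell(x)v$ is a limit of positive multiples of elements of $G$. Then $K$ is pointed and contains $v$ or $-v$. If $v\in K$, then $\operatorname{ind}(\ell)\ge\operatorname{rank}v\ge1$.*

*Proof.* The lineality space is invariant and proper, hence zero. The projection maps $K$ into $K$, and $\ell$ does not vanish on $K$. So $K$ contains $v$ or $-v$. If $\ell(x)>0$, then $\operatorname{pos}(x)\ge\operatorname{pos}(v)$ by lower semicontinuity. ∎

We will also use the following observation. If $0\ne\ell\in K^*$, then $K\cap\ker\ell$ is a convex subcone of the boundary. Therefore
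$$p\ \text{ vanishes on }\ \operatorname{span}(K\cap\ker\ell).\tag{3.1}$$

### 3.2 Split groups

Let $G$ be a connected split real semisimple group. We may take it to be the group of real points of a simply connected algebraic group. Let $V$ be a nontrivial irreducible representation with highest weight vector $v$, and let $p$ be invariant and nonconstant.

A regular one-parameter subgroup of the split torus shows that Lemma 3.5 applies to $v$. Replacing $e$ by $-e$ if necessary, we assume $v\in K$, and we put $r=\operatorname{rank}v$.

Since $K$ is pointed, no element of $G$ sends $v$ to $-v$. Applying this to $\alpha^\vee(-1)$ for each simple root $\alpha$, we see that the highest weight is $2\mu$ for a dominant weight $\mu$. Let $W$ be the irreducible representation with highest weight $\mu$ and highest weight vector $w$. We identify $V$ with the submodule of $\mathrm{Sym}^2W$ generated by $v=w^2$. Its elements are symmetric bilinear forms on $W^*$.

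**The flag variety.** Let $X\subseteq\mathbb P(W_{\mathbb C})$ be the complex orbit of $[w]$, and let $n=\dim X$. We use the following standard facts; see [BK].

- $X$ is smooth and projective, and $G$ is transitive on $X(\mathbb R)$. So $y^2$ lies in $K$ and has rank $r$ whenever $y\in W$ and $[y]\in X(\mathbb R)$.
- By the Borel–Weil theorem, $W^*$ and $V^*$ are the spaces of real sections of $\mathcal O(1)$ and $\mathcal O(2)$. The product $ff'$ is the functional $x\mapsto x(f,f')$.
- The weight coordinate $f_0\in W^*$ dual to $w$ factors as $\prod_i\Delta_i^{\mu_i}$, where $i$ runs over the simple roots with $\mu_i=\langle\mu,\alpha_i^\vee\rangle>0$. The divisors of the $\Delta_i$ are the distinct Schubert divisors $D_i$.
- The subgroup $\mathrm{SL}_2(\mathbb R)$ attached to $\alpha_i$ fixes $\Delta_j$ for $j\neq i$. Under this subgroup, $\Delta_i$ generates a two-dimensional module with weight basis $\Delta_i,\Delta_i'$.

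Write $E(f)$ for the divisor of $0\neq f\in W^*$, and put
$$\mathcal S=\{f\in W^*\mid\operatorname{ind}(f^2)\ge r\}.$$
This set is closed and $G$-invariant, and it contains $f_0$. Our aim is to show that it has interior points.

**One simple root.** Fix $i$ with $k=\mu_i>0$, and let $\xi$ be a root vector for $-\alpha_i$. Write
$$\gamma(\theta)=\exp(\theta\xi)v=\sum_{j=0}^{2k}\theta^jv_j.$$
Normalize $\Delta_i'$ so that $\Delta_i'/\Delta_i=\theta$ along this curve. For a real polynomial $b$ of degree at most $k$, put $f_b=b(\Delta_i'/\Delta_i)f_0\in W^*$.

The functionals $\eta_j=(\Delta_i'/\Delta_i)^jf_0^2$ are the weight coordinates dual to the $v_j$. The projection $\pi(x)=\sum_j\eta_j(x)v_j$ is a limit of positive multiples of torus elements: use a one-parameter subgroup on which $\alpha_i$ vanishes and the other simple roots are positive. Thus $\operatorname{pos}(x)\ge\operatorname{pos}(\pi x)$.

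**Lemma 3.6.** *If $u$ is the sum of $\gamma(\theta)$ over $k+1$ distinct real values of $\theta$, then $\operatorname{rank}u\ge(k+1)r$. If $b$ has $k$ distinct real roots, then $f_b\in\mathcal S$.*

*Proof.* Define $q_0=p$ and $q_{j+1}=(q_j)_{v_{2j}}$, with cones $K_j$. The subscript $j$ will refer to $q_j$. The identity component of the torus preserves each $q_j$ up to scalars.

We first check by induction that $v_{2j}\in K_j$. By Lemma 2.2(3), any $\ell\in K_j^*$ annihilates $v_0,v_2,\dots,v_{2j-2}$. Since $\ell(\gamma(\theta))\ge0$, it annihilates all of $v_0,\dots,v_{2j-1}$. These vectors therefore lie in the lineality space of $K_j$. Hence the curve
$$c_j(\theta)=v_{2j}+\theta v_{2j+1}+\theta^2v_{2j+2}+\cdots$$
lies in $K_j$ and has rank at most $r$ for $q_j$. This holds for $\theta\ne0$, and then for $\theta=0$ by passing to the limit.

Next we show that $\operatorname{rank}_jv_{2j}=r$ for $0\le j\le k$. This is clear for $j=0$. Assume it for some $j<k$. If $\eta_{2j}(x)>0$, then the torus contracts $\pi x$ to $v_{2j}$, modulo the lineality space of $K_j$ and positive scalars. So
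$$\operatorname{pos}(x)\ge\operatorname{pos}(\pi x)\ge\operatorname{pos}_j(\pi x)\ge\operatorname{pos}_j(v_{2j})=r.$$
Thus $f_b\in\mathcal S$ for $b=\theta^j$. By $\mathrm{SL}_2$-invariance, the same holds for $b=\theta^j(1+s\theta)^{k-j}$ and all real $s$. For these $b$,
$$f_b^2=\eta_{2j}+2(k-j)s\,\eta_{2j+1}+\cdots .$$
By Lemma 3.2, these functionals have index at least $r$ for $q_j$. They take both signs at $v_{2j+1}$, so $\operatorname{rank}_jv_{2j+1}\ge2r$. Lemma 3.4, applied to $c_j$, completes the induction.

Now consider the closed convex cone generated by $\gamma(\mathbb R)$. It is contained in $K$, and it consists of the $x\in\pi(V)$ with positive semidefinite Hankel matrix $(\eta_{a+a'}(x))_{0\le a,a'\le k}$. The point $u$ lies in its relative interior. For small $\varepsilon>0$, monotonicity and Lemma 2.2(2) give
$$\operatorname{rank}_ju\ge\operatorname{rank}_j(v_{2j}+\varepsilon u)\ge r+\operatorname{rank}_{j+1}u.$$
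Iterating proves the first assertion.

For the second, let $z$ be the sum of $\gamma(\theta)$ over the roots of $b$. Its Hankel matrix is positive semidefinite, with kernel spanned by $b$. If $f_b^2(x)>0$, then $z+\varepsilon\pi x$ has a positive definite Hankel matrix for small $\varepsilon>0$, so it dominates a positive multiple of $u$. By (2.1),
$$(k+1)r\le\operatorname{pos}(z+\varepsilon\pi x)\le kr+\operatorname{pos}(x).\qquad∎$$

**Pencils.** We need a form of Bertini's theorem.

**Lemma 3.7.** *Let $f,f'$ be sections of a line bundle on an integral complex variety $Y$. Suppose their common zero set $B$ has codimension at least two and contains a smooth point $y$ of $Y$ with $df(y)\ne0$. Then, for all but finitely many $t$, the divisor of $f+tf'$ is irreducible and smooth at $y$.*

*Proof.* The hypersurface $f+tf'=0$ in $Y\times\mathbb A^1$ has no component inside $B\times\mathbb A^1$, by dimension. Outside that set it is a graph. So it is irreducible, and so is its generic fibre over $\mathbb A^1$.

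The geometric components of this fibre are Galois conjugate. They therefore all contain the rational point $y$. This point is smooth, so there is only one component. The same then holds for all but finitely many fibres. ∎

Call a pair $(f,f')$ in $W^*$ *admissible* if $B=E(f)\cap E(f')$ is nonempty of codimension two and the following conditions hold.

- Each irreducible component of $B$ contains a real point, called *marked*, near which $f$ and $f'$ are units times $s_1^{a_1}$ and $s_2^{a_2}$. Here $(s_1,\dots,s_n)$ are real analytic coordinates and $a_1,a_2\ge1$.
- At one or more marked points, $a_1=1$.

**Lemma 3.8.** *If $(f,f')$ is admissible and $f,f'\in\mathcal S$, then $f+tf'\in\mathcal S$ for all real $t$.*

*Proof.* Since $\mathcal S$ is closed, we may exclude finitely many $t$. By Lemma 3.7, we may then assume that $E=E(f+tf')$ is integral and has a smooth real point. Its smooth real points are therefore Zariski dense. Choose a real point $[y]\in E\setminus B$.

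We apply Proposition 3.3 to $f^2$, $f'^2$ and $y^2$, with $a=r$. It suffices to show that $\ell\in V^*$ is a multiple of $(f+tf')^2$ whenever $\ell$ vanishes at $[y]$ and
$$0\le\ell\le C(f^2+f'^2)\quad\text{on }X(\mathbb R).$$

Near a marked point, expand $\ell=\sum c_{jl}(s_3,\dots,s_n)s_1^js_2^l$. Replace $(s_1,s_2)$ by $(\tau^{a_2}s_1,\tau^{a_1}s_2)$ and let $\tau\to0$. The bound forces $c_{jl}=0$ whenever $j/a_1+l/a_2<2$. Consequently,
$$|\ell|\le C'(|f|^2+|f'|^2)$$
on a *complex* neighbourhood of the marked point.

The function $\varphi=\ell/f'^2$ is regular on $E\setminus B$. Since $f=-tf'$ on $E$, it is bounded near each marked point. Suppose $\varphi$ had a pole along a prime divisor of the normalization of $E$. That divisor would map finitely onto a component of $B$, so it would contain a point over a marked point. This contradicts boundedness. Hence $\varphi$ is constant, and it vanishes at $[y]$.

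It follows that $\ell=(f+tf')h$ for some $h\in W^*$. The section $f+tf'$ changes sign at each smooth real point of $E$, while $\ell\ge0$. So $h$ vanishes on $E$ and is a multiple of $f+tf'$. ∎

The next step is to find a pair that stays admissible under perturbation.

**Lemma 3.9.** *If $n\ge2$, there are $f,f'\in\mathcal S$ such that every pair near $(f,f')$ is admissible, with $a_1=a_2=1$ at all marked points.*

*Proof.* **The case $n=2$.** Here $X$ is $\mathbb P^2$ or $\mathbb P^1\times\mathbb P^1$. It is enough to find $f\in\mathcal S$ whose divisor is a reduced union of real lines or rulings. Indeed, for generic $g\in G$, all points of $E(f)\cap E(gf)$ are then real and transversal, and this persists under small real perturbations.

For $\mathbb P^2$, take $f=f_b$ from Lemma 3.6.

For $\mathbb P^1\times\mathbb P^1$, write $V=\mathrm{Sym}^{2k}\mathbb R^2\otimes\mathrm{Sym}^{2l}\mathbb R^2$, with curves $\gamma,\gamma'$ in the two factors. Put
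$$u=\sum_{j=0}^k\gamma(j),\qquad u'=\sum_{j=0}^l\gamma'(j),\qquad z=u\otimes u'-\gamma(0)\otimes\gamma'(0).$$
Let $f=\prod_{j=1}^k(\theta-j)\prod_{j=1}^l(\theta'-j)$. A nonnegative section annihilating $z$ vanishes on each of these $k+l$ rulings, by counting double zeros. So it is a multiple of $f^2$. In particular, $u\otimes u'\in\operatorname{int}K$.

The polynomial $x\mapsto p(x\otimes u')$ is thus hyperbolic along $u$, and it is $\mathrm{SL}_2$-invariant. Apply Lemma 3.6 to it, and then to $p$ and the second simple root. This gives
$$d\ge(k+1)\operatorname{rank}(\gamma(0)\otimes u')\ge(k+1)(l+1)r.$$
The point $z$ is a sum of $(k+1)(l+1)-1$ points of rank $r$, so $d-\operatorname{rank}z\ge r$. Lemma 3.2 now gives $f\in\mathcal S$.

**The case $n\ge3$.** We use Kleiman's theorem [Kl]: a generic translate of a subvariety of $X$ meets a given subvariety properly, and their smooth loci meet transversally. Since $G$ is Zariski dense in its complexification, the translate may be taken real.

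Let $h=f_b$ be as in Lemma 3.6, and let $h'$ be a generic translate of $f_0$. The components of $E(h)$ and $E(h')$ are real translates of Schubert divisors. The $k$ components of $E(h)$ coming from the roots of $b$ have multiplicity one.

The intersection of a component of $E(h)$ with a component of $E(h')$ is a real translate of the intersection of two opposite Schubert varieties. Its real points are Zariski dense. Indeed, in the full flag variety such intersections are finite unions of pieces $\mathbb G_m^a\times\mathbb A^{a'}$ defined over $\mathbb R$ [De].

By Kleiman's theorem, a general real point of each component of $B=E(h)\cap E(h')$ can be marked. Since $E(h')$ is ample, it meets the components of multiplicity one. So $(h,h')$ is admissible. Let $B_0$ be a component of $B$ with $a_1=1$.

By Lemmas 3.7 and 3.8, there is $f=h+th'\in\mathcal S$ such that $Y=E(f)$ is integral with dense real points. Take $g\in G$ generic. Then $gB\cap Y$ has codimension two in $Y$.

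Since $\dim B_0\ge1$ and $Y$ is ample, $gB_0$ meets $Y$. At a general point of this intersection, the two varieties are smooth and transversal, and $d(gh)\ne0$. The differential $d(gh)$ vanishes on the tangent space of $gB_0$, so it is nonzero on that of $Y$. Thus Lemma 3.7 applies to $gh$ and $gh'$ on $Y$.

Put $f'=g(h+t'h')\in\mathcal S$. For all but finitely many real $t'$, the complete intersection $E(f)\cap E(f')$ is irreducible and generically reduced, hence integral. The function $gh/gh'$ is nonconstant on $Y$. So for infinitely many real $t'$, this intersection also has a real transversal point. Fix such a $t'$.

Both properties persist near $(f,f')$. Integrality is open in flat projective families [EGA, Théorème 12.2.4], and the real point persists by the implicit function theorem. ∎

**Proposition 3.10.** *The set $\mathcal S$ contains a nonempty open set of sections $f$ for which $E(f)$ is reduced and has Zariski dense real points.*

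*Proof.* For $n=1$, this is Lemma 3.6. Otherwise, take $(f,f')$ from Lemma 3.9. Since $W^*$ is irreducible, it has a basis $f'_1,\dots,f'_N$ of translates of $f'$ that are arbitrarily close to $f'$. Applying Lemma 3.8 $N$ times gives $f+\sum_jt_jf'_j\in\mathcal S$ for all small real $t_j$.

Each component of the divisor of such a section meets the ample divisor $E(f')$. It therefore contains a marked point, which is a smooth real point of the divisor. ∎

**Theorem 3.11** (Classification for split groups). *Let $V$ be a nontrivial irreducible representation of a connected split real semisimple group $G$.*

1. *If the highest weight is not twice a dominant weight, there is no nonconstant invariant hyperbolic polynomial on $V$, and no invariant hyperbolicity cone other than $V$.*
2. *Otherwise, embed $V\subseteq\mathrm{Sym}^2W$ as above. The invariant hyperbolic polynomials are exactly $c\,(\det|_V)^j$ with $c\ne0$ and $j\ge0$. The invariant hyperbolicity cones other than $V$ are exactly $\pm\{x\in V\mid x\succeq0\}$.*

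*Proof.* Item (1) was shown at the start of this subsection. For (2), let $p$ be nonconstant, invariant and hyperbolic, normalized as above.

Take $f$ in the open set of Proposition 3.10. A section of $\mathcal O(2)$ that vanishes at the real points of $E(f)$ lies in $fW^*$. Dually, the vectors $y^2$ with $[y]\in E(f)(\mathbb R)$ span
$$L_f=\{x\in V\mid x(f,\cdot)=0\}.$$
Since $f^2\in K^*$, (3.1) shows that $p$ vanishes on $L_f$.

Multiplication by a nonzero section is injective. So the complex incidence variety $\{(x,[f])\mid x(f,\cdot)=0\}$ is a vector bundle over $\mathbb P(W_{\mathbb C}^*)$, and in particular it is irreducible. We have shown that $p$ vanishes on a Zariski dense subset of it. Its image in $V_{\mathbb C}$ is the zero set of $\det|_V$. Hence that zero set is irreducible, and $p$ vanishes on it.

Choose a basis $y_1,\dots,y_N$ of $W$ with $[y_j]\in X(\mathbb R)$. Then $\det(\sum_j t_jy_j^2)$ is a nonzero multiple of $t_1\cdots t_N$. So $\det|_V$ is not a proper power. It is therefore irreducible, and it divides $p$.

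The quotient is again invariant and hyperbolic, so induction gives $p=c\,(\det|_V)^j$. Since $K$ contains the positive definite form $\sum_j y_j^2$, it equals $\{x\in V\mid x\succeq0\}$. Conversely, $\det|_V$ is invariant and hyperbolic along that form. ∎

### 3.3 Hermitian tensor products

Let $\mathcal H=\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_m}$ with all $n_i\ge2$, and let $V$ be the space of Hermitian operators on $\mathcal H$. The group $G=\prod_i\mathrm{SL}_{n_i}(\mathbb C)$ acts irreducibly by $x\mapsto gxg^*$. As a real group, it is not split.

We identify $\ell\in V^*$ with the Hermitian form on $\mathcal H$ satisfying $\ell(y,y)=\ell(yy^*)$, linear in the first argument. Thus each $f\in\mathcal H^*$ gives a functional $|f|^2$.

Let $p$ be invariant and nonconstant. By Lemma 3.5, we may assume that $K$ contains $yy^*$ for every nonzero product vector $y$. These points have a common rank $r$, and $\operatorname{ind}(|f_0|^2)\ge r$ for every product $f_0=u_1\cdots u_m$ of linear forms on the factors. Averaging $e$ over $\prod_i\mathrm{SU}(n_i)$ shows that $I\in\operatorname{int}K$.

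For $S\subseteq\{1,\dots,m\}$, let $\Gamma_S$ transpose the factors in $S$. The polynomial $p\circ\Gamma_S$ satisfies the same assumptions as $p$.

The exchange principle alone does not choose between the different partial transposes. For this we examine $p$ on two real slices that are conjugate under the complexified group.

**Lemma 3.12.** *Let $m\ge2$. There is $S$ such that $|f|^2\circ\Gamma_S\in K^*$, where $f=a_1\cdots a_m-a'_1\cdots a'_m$ and $a_i,a'_i$ are independent linear forms on $\mathbb C^{n_i}$.*

*Proof.* **Reduction to $n_i=2$.** Let $V_0\subseteq V$ consist of the operators supported on $(\mathbb C^2)^{\otimes m}$. Compression to $V_0$ is a limit of positive multiples of elements of $G$, so it maps $K$ onto $K\cap V_0$.

The cone $K\cap V_0$ is a linear section of a face of $K$ through the relative interior of that face. Faces of hyperbolicity cones are hyperbolicity cones in their spans [LRS, Corollary 3.4]. Hence $K\cap V_0$ is an $\mathrm{SL}_2(\mathbb C)^m$-invariant hyperbolicity cone, and it suffices to treat this cone.

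So assume all $n_i=2$. Index the matrix units $E_{bc}$ and entries $x_{bc}$ by $b,c\in\{0,1\}^m$. Write $\bar b$ for the complementary string, and $\mathbf0,\mathbf1$ for the constant strings. By complexification, $p(gxg')=p(x)$ for all complex matrices $x$ and all $g,g'\in G$.

**The first slice.** Apply Proposition 3.3 to $x_{\mathbf{00}}$, $x_{\mathbf{11}}$ and the all-ones matrix. We get a nonzero $\ell\in K^*$ that vanishes at the all-ones matrix. On the vectors $\bigotimes_i(1,\zeta_i)$ it satisfies
$$0\le\ell\le C\big(1+|\zeta_1\cdots\zeta_m|^2\big).$$
Its restriction to $\zeta_i=0$ is bounded, hence constant. The same applies with $0$ and $\infty$ interchanged. So $\ell$ involves only $x_{\mathbf{00}}$, $x_{\mathbf{11}}$ and antidiagonal entries. Some antidiagonal entry $x_{b\bar b}$ must occur, since the coefficients of $x_{\mathbf{00}}$ and $x_{\mathbf{11}}$ are nonnegative.

Put $z=I-E_{\mathbf{00}}-E_{\mathbf{11}}\in K$. The localization $p_z$ is invariant under conjugation by diagonal elements of $G$. Hence, for some polynomial $Q$,
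$$p_z(E_{\mathbf{00}}+E_{\mathbf{11}}+\sigma E_{b\bar b}+\tau E_{\bar bb})=p_z(I+\sigma E_{b\bar b}+\tau E_{\bar bb})=Q(\sigma\tau).$$
Since $\ell\in K_z^*$, some matrix $\sigma E_{b\bar b}+\bar\sigma E_{\bar bb}$ is outside the lineality space of $K_z$. It has a nonzero real eigenvalue along $I$. So $Q(s^2)=0$ for some $s>0$.

The matrix $I+E_{b\bar b}+E_{\bar bb}$ lies in $K$. Indeed, it is the average of $yy^*$ over $y=\bigotimes_i(1,\zeta_i)$ with $|\zeta_i|=1$ and $\zeta^{b-\bar b}=1$. Thus $Q(\theta^2)\ne0$ for $0\le\theta<1$, and so $s\ge1$.

**The second slice.** The matrix $F=\sum_cE_{c\bar c}$ is a scalar multiple of an element of $G$, so $p(xF)=\kappa\,p(x)$ with $\kappa\ne0$. The matrix $zF$ is Hermitian. Hence $h=p_{zF}$ is hyperbolic, its cone contains $K$, and $h(xF)=\kappa\,p_z(x)$.

For the Hermitian matrix
$$x'=E_{\mathbf{01}}+E_{\mathbf{10}}+s(E_{bb}+E_{\bar b\bar b}),$$
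we obtain $h(x'+\tau E_{bb})=\kappa\,Q(s^2+s\tau)$. This vanishes at $\tau=0$, but not identically.

By Lemma 2.2, $q=h_{x'}$ has positive degree, and its cone contains $K$ and has $E_{bb}$ in its interior. Let $\ell'=dq(E_{bb})/q(E_{bb})$. This functional is the sum of the eigenvalues for $q$ along $E_{bb}$. Therefore
$$\ell'\in K^*,\qquad\ell'(x')=0,\qquad\ell'(E_{bb})>0.$$

The positive diagonal elements of $G$ that fix $E_{bb}$ also fix $zF$ and $x'$. So they fix $\ell'$. It follows that $\ell'$ involves only $x_{bb}$, $x_{\bar b\bar b}$ and antidiagonal entries.

Now average $\ell'$ over the diagonal unitary elements of $G$ that fix $E_{\mathbf{01}}$. The result is a functional
$$\alpha x_{bb}+\beta x_{\bar b\bar b}+2\operatorname{Re}(\delta x_{\mathbf{01}})\in K^*$$
with $\alpha>0$ and $s(\alpha+\beta)+2\operatorname{Re}\delta=0$. Nonnegativity on product vectors gives $\beta\ge0$ and $|\delta|^2\le\alpha\beta$. Since $s\ge1$, this forces $\alpha=\beta=-\delta$.

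The functional is therefore $\alpha|f|^2\circ\Gamma_S$, where $f(y)=y_b-y_{\bar b}$ and $S=\{i\mid b_i=1\}$. ∎

Let $X=\prod_i\mathbb{CP}^{n_i-1}$. For a nonzero product $f_0=u_1\cdots u_m$, put $D_i=\{u_i=0\}\subseteq X$ and $D=\bigcap_iD_i$.

**Lemma 3.13.** *Let $m\ge2$ and $(n_1,\dots,n_m)\ne(2,2)$. Suppose that $f\in\mathcal H^*$ is not identically zero on $D$ and cuts out an integral divisor $B_i$ on each $D_i$. If $|f|^2\in K^*$, then $|f+tf_0|^2\in K^*$ for all $t\in\mathbb C$.*

*Proof.* For every $t$ there is a product vector at which $f+tf_0$ vanishes and $f_0$ does not. Proposition 3.3 gives a nonzero $\ell\in K^*$ that vanishes at this vector and on every $B_i$. It suffices to show that $\ell$ is a Hermitian form in $f$ and $f_0$. It is then positive semidefinite, hence a positive multiple of $|f+tf_0|^2$.

We also write $B_i$ for the corresponding set of nonzero product vectors. At $y\in B_i$, the form $\ell$ attains its minimum on product vectors. So $\ell(\eta,y)=0$ for every $\eta$ tangent at $y$ to the cone of product vectors.

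We use polarization: a function on the square of a connected complex manifold that is holomorphic in one argument, antiholomorphic in the other and zero on the diagonal is identically zero. Since $B_i$ is irreducible, it follows that for each $y\in B_i$, the multilinear form $\ell(\cdot,y)$ vanishes to order two along all of $B_i$.

Such a form vanishes on $D_i$, since its restriction is a multiple of $f$ and $B_i$ is reduced. So it equals $u_i\psi$, where $\psi$ is multilinear in the other factors and vanishes on $B_i$. If $n_i\ge3$, then $\psi=0$, because $u\psi$ is a multiple of $f$ on $D_i$ for every linear form $u$ on the $i$-th factor. If $n_i=2$, then $D_i$ is the product of the other factors, and $\psi$ is a multiple of $f|_{D_i}$.

Put $\phi_i=u_i\cdot f|_{D_i}$ if $n_i=2$, and $\phi_i=0$ otherwise. We have shown that
$$\ell(\cdot,y)=\overline{c_i(y)}\,\phi_i\qquad(y\in B_i)$$
for some function $c_i$. Hermitian symmetry gives
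$$\overline{c_i(y)}\,\phi_i(y')=c_j(y')\,\overline{\phi_j(y)}\qquad(y\in B_i,\ y'\in B_j).\tag{3.2}$$

Suppose $\ell(\cdot,y)\ne0$ for some $y\in B_i$. Then $n_i=2$. For $j\ne i$, the form $\phi_i$ is nonzero on $D_j$ and zero on $D$. So it is not a multiple of $f$ on $D_j$, and it does not vanish on $B_j$. By (3.2), $c_i$ is a nonzero multiple of $\phi_j$ on $B_i$.

Hence all $n_j=2$, and so $m\ge3$. For distinct $j,l\ne i$, we get $\phi_j-c\phi_l=c'f$ on $D_i$, with $c\ne0$. Restricting to $D$ gives $c'=0$. On $D_i\cap D_j$, however, $\phi_j$ vanishes and $\phi_l$ does not. This is a contradiction.

So every $B_i$ lies in the kernel of $\ell$. Finally, a multilinear form vanishing on all $B_i$ is a multiple of $f$ on each $D_i$. The multiples agree, by restriction to $D$. The form therefore lies in $\operatorname{span}(f,f_0)$. Thus $\ell$ is a Hermitian form in $f$ and $f_0$. ∎

**Theorem 3.14** (Classification for Hermitian tensor products). *The $G$-invariant hyperbolic polynomials on $V$ are exactly*
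$$c\prod_S\det(\Gamma_Sx)^{a_S},\qquad c\ne0,\quad a_S\in\mathbb Z_{\ge0}.$$
*The $G$-invariant hyperbolicity cones other than $V$ are exactly*
$$\pm\{x\mid\Gamma_Sx\succeq0\text{ for all }S\in\mathcal T\},$$
*where $\mathcal T$ is a nonempty family of subsets of $\{1,\dots,m\}$.*

*Proof.* These polynomials are invariant and hyperbolic along $I$. For the converse, let $p$ be nonconstant and normalized as above. We claim that, after replacing $p$ by some $p\circ\Gamma_S$, we have $|f|^2\in K^*$ for all $f$ in a nonempty open set.

For $m=1$, every $f$ is a product, so the claim holds. For $m\ge2$, take $f$ from Lemma 3.12. In the case $(2,2)$, the set $\mathbb C^*Gf$ is already open.

In the remaining cases, choose $f_0$ generic. Then $f$ is nonzero on $D$. Its restriction to $D_i$ is irreducible, because it has rank two across every splitting of the positive-dimensional factors of $D_i$. So the hypotheses of Lemma 3.13 on $(f,f_0)$ hold, and they are open conditions. Products near $f_0$ span $\mathcal H^*$. Repeated use of Lemma 3.13 now proves the claim.

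For general $f$, the divisor of $f$ on $X$ is integral, so its product vectors span $\ker f$. By polarization, a Hermitian form that vanishes on these vectors vanishes on $\ker f\times\ker f$. Dually, the corresponding matrices $yy^*$ span all Hermitian matrices with range in $\ker f$.

By (3.1), $p$ thus vanishes on a nonempty open set of Hermitian matrices of corank one. This set is Zariski dense in the irreducible hypersurface $\det=0$, so $\det$ divides $p$. Induction on the degree gives the factorization. The description of $K$ follows because $I\in\operatorname{int}K$. ∎

## 4. Applications

### 4.1 Sums of squares and partial transposes

Let $H_{n,2k}$ be the space of real forms of degree $2k\ge2$ in $n\ge2$ variables, and let $\Sigma_{n,2k}$ be its cone of sums of squares. The *catalecticant* of $x\in H_{n,2k}^*$ is the determinant of the bilinear form $(f,f')\mapsto x(ff')$ on $H_{n,k}$.

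**Corollary 4.1.** *Every $\mathrm{SL}_n(\mathbb R)$-invariant hyperbolic polynomial on $H_{n,2k}^*$ is a multiple of a power of the catalecticant.*

*Moreover, let $C\ne\{0\}$ be a closed convex cone of nonnegative forms that is invariant under linear changes of variables. Then $C^*$ is a hyperbolicity cone if and only if $C=\Sigma_{n,2k}$.*

*Proof.* Apply Theorem 3.11 with $W=H_{n,k}^*$. The positive semidefinite elements of $V$ form the cone $\Sigma_{n,2k}^*$. The sign is fixed because $C^*$ contains the point evaluations. ∎

So a hyperbolic relaxation of the moment cone, in the same space and other than $\Sigma_{n,2k}^*$, must depend on a choice of coordinates. This holds whether it is tighter or looser than $\Sigma_{n,2k}^*$. The same argument applies to forms in several groups of variables and to forms on Grassmannians.

Theorem 3.14 gives the corresponding statement for the separability test of Peres [Pe].

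**Corollary 4.2.** *Let $K$ be a hyperbolicity cone that contains the separable states and is invariant under invertible local operations. Then $K$ contains every state whose partial transposes are all positive semidefinite. For two parties, $K$ is the whole space, the positive semidefinite cone, its partial transpose, or the intersection of the last two.*

### 4.2 Rank-one generated cones

Following [IL], a pointed hyperbolicity cone is ROG if, for some defining hyperbolic polynomial, all its extreme rays have rank one.

**Corollary 4.3.** *Let $K\ne V$ be an invariant hyperbolicity cone as in Theorem 3.11, with flag variety $X\subseteq\mathbb P(W_{\mathbb C})$. Then $K$ is ROG if and only if $\deg X=\operatorname{codim}X+1$.*

*Proof.* We may assume $K=\{x\in V\mid x\succeq0\}$. A regular cone can only be ROG for its minimal polynomial [IL, Proposition 3.5], which here is $\det|_V$. The hyperbolic rank is then the matrix rank.

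Since $X$ is cut out by quadrics [BK], the rank-one elements of $K$ are the $y^2$ with $[y]\in X(\mathbb R)$. By duality, they generate $K$ if and only if every quadratic form that is nonnegative on $X(\mathbb R)$ is a sum of squares modulo the ideal of $X$. Blekherman, Smith and Velasco [BSV] proved that, for an irreducible nondegenerate variety with dense real points, this holds exactly when $\deg X=\operatorname{codim}X+1$. ∎

## 5. Some open questions

We have determined the invariant hyperbolicity cones for all irreducible representations of split groups and for Hermitian tensor products. Two extensions remain open.

- *What happens for the other real semisimple groups?* A first case is $\mathrm{SL}_2(\mathbb C)$ acting on Hermitian operators of $\mathrm{Sym}^k\mathbb C^2$ for large $k$. The natural candidates are the determinants of the partial transposes on $\mathrm{Sym}^a\mathbb C^2\otimes\overline{\mathrm{Sym}^{k-a}\mathbb C^2}$. Our pencil argument does not apply, because two general sections have no common zero on the sphere. A complete answer must also include the Lorentz cones and the exceptional symmetric cone.
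- *Does the rigidity survive auxiliary variables?* Corollaries 4.1 and 4.2 concern cones in the original space. An equivariant lift lives in a reducible representation, where Lemma 3.5 is no longer available. We do not know whether equivariant hyperbolic lifts describe more cones than equivariant semidefinite lifts do for these groups.
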